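# Weight concentration and positivity for randomized least squares quadrature through second moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bělík, Narayan and Turnage proved that, under a relative or absolute admissibility condition, all weights of a randomized least squares quadrature rule lie close to their limiting values with prescribed probability. We give a short, self-contained proof of this theorem under the same hypotheses. It uses one variance identity, Markov's inequality and a union bound, in place of matrix Chernoff estimates and a balanced choice of sample size. In the relatively admissible case we also recover their stability theorem for sub-exponential reference weights, with constant 1, and their positivity and Tchakaloff theorems for nonnegative pairs. An appendix, not needed for these results, recovers their explicit sample sizes by elementary means.

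## 1. Introduction

Let $V\subset L^2_\mu(D)$ be a space of dimension $N$ and let $\mathcal L$ be a linear functional on $V$. A quadrature rule is exact on $V$ if

$$
\mathcal Q_M(v):=\sum_{m=1}^M w_m v(x_m)=\mathcal L(v),\qquad v\in V.
$$

Randomized least squares produces such a rule by drawing the nodes independently, fitting an element of $V$ to the data, and applying $\mathcal L$ to the fit. To know that the rule is stable, or that it is a positive rule of the kind promised by Tchakaloff's theorem [Tc], one needs to control all $M$ weights at once.

Migliorati and Nobile [MN] analyzed this construction for integration against a probability measure. Bělík, Narayan and Turnage [BNT] extended the analysis to general functionals and samplers, infinite measures, complex-valued functions and unbounded Christoffel functions. Their main result, [BNT, Theorem 4], says that under a tail condition called admissibility, every scaled weight $Mw_m$ is close to an explicit reference weight with prescribed probability. Their proof applies the matrix Chernoff inequality to the empirical Gramian and transfers the estimate to its inverse. It then identifies a window of sample sizes in which this estimate is compatible with avoiding unfavorable nodes.

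We show that second moments suffice. The error in the $m$th weight is bounded by a product of two factors. The first is common to all nodes, and a variance computation shows that it has order $M^{-1/2}$. The second depends only on $x_m$, and admissibility makes its maximum over the nodes $o(M^{1/2})$ in probability. The product therefore tends to zero.

### 1.1. Summary of contributions

- *Weight concentration.* We prove [BNT, Theorem 4] in both its relative and absolute forms, through an explicit bound on the failure probability. See Theorem 1. The whole proof is contained in Sections 3 and 4.1.
- *Stable and positive rules.* Under relative admissibility and the respective additional hypotheses of [BNT], we obtain their stability, positivity and Tchakaloff theorems. See Theorems 3 and 4.
- *Sample sizes.* The second-moment bound depends on the failure probability $\xi$ through $1/\xi$ rather than $\log(1/\xi)$. This is immaterial for the theorems above, but it matters for the explicit sample sizes in [BNT]. Proposition 2 recovers those as well, without citing a matrix concentration inequality.

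Section 2 states the results and compares them with earlier work. Section 3 computes the weights, Section 4 proves concentration and stability, and Section 5 treats positive rules. Section 6 concludes, and Appendix A proves Proposition 2.

## 2. Setup and main results

The setting is that of [BNT].

### 2.1. Notation

Let $\mu$ be a positive measure on $D$, with $\langle u,v\rangle=\int\overline u v\,d\mu$ and associated norm $\|\cdot\|$. Fix an orthonormal basis $\varphi_1,\dots,\varphi_N$ of $V$, with measurable pointwise representatives, and put $k=\sum_n|\varphi_n|^2$. Let $\mathcal L\ne0$, and let $L\in V$ be its Riesz representer, so that $\mathcal L(v)=\langle L,v\rangle$.

The sampling measure is a probability measure $d\rho=\tau^2\,d\mu$, where $\tau\ge0$. We assume the *coverage condition*: $k=0$ holds $\mu$-almost everywhere on $\{\tau=0\}$. Since $\tau>0$ holds $\rho$-almost everywhere, we may define

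$$
Q=\operatorname*{ess\,sup}_{\rho}\frac{k}{\tau^2},\qquad \omega=\frac{\overline L}{\tau^2}.
$$

The function $\omega$ is the *reference weight*. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order.

### 2.2. The least squares procedure

Draw $x_1,\dots,x_M$ independently from $\rho$, and set

$$
\mathcal Q_M(u)=\mathcal L(u_M),\qquad
u_M=\operatorname*{arg\,min}_{v\in V}\sum_{m=1}^M\frac{|u(x_m)-v(x_m)|^2}{\tau^2(x_m)} .
$$

The rule is *well-defined* if the minimizer is unique. It then has the form $\sum_m w_mu(x_m)$, with weights computed in Section 3.

### 2.3. Assumptions

For $\star\in\{\mathrm{rel},\mathrm{abs}\}$, define an amplification factor $Y$ and an error scale $\Xi$ by

$$
(Y,\Xi)=
\begin{cases}
\bigl(\|L\|\sqrt k/|L|,\ |\omega|\bigr),&\star=\mathrm{rel},\\[2pt]
\bigl(\|L\|\sqrt k/\tau^2,\ 1\bigr),&\star=\mathrm{abs}.
\end{cases}
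$$

In the relative case, set $Y=1$ where $k=0$, and $Y=\infty$ where $L=0$ and $k>0$. In the notation of [BNT], $Y$ is $1/\cos\gamma$ or $A_{\mathcal L,\rho}$, respectively. In both cases,

$$
\|L\|\sqrt k/\tau^2=Y\,\Xi\qquad\text{wherever }\tau>0\text{ and }Y<\infty. \tag{2.1}
$$

Let $r_J=\rho(Y\ge\sqrt J)$ for $J>0$. The tuple $(\mu,\rho,V,\mathcal L)$ is *$\star$-admissible* if

$$
Q<\infty\qquad\text{and}\qquad \lim_{J\to\infty}Jr_J=0 .
$$

### 2.4. Main results: Weight approximation and stability

Given $\star$ and $\sigma>0$, let $\mathcal E_M$ be the event that the rule is well-defined, is exact on $V$, and satisfies

$$
|Mw_m-\omega(x_m)|\le\sigma\,\Xi(x_m),\qquad m=1,\dots,M .
$$

**Theorem 1 (Finite-sample weight approximation).** *Let $\star\in\{\mathrm{rel},\mathrm{abs}\}$, $\sigma>0$ and $Q<\infty$. For every integer $M\ge1$ and every $J>0$,*

$$
\Pr[\mathcal E_M^c]\le\frac{4Q}{M}\Bigl(N+\frac J{\sigma^2}\Bigr)+Mr_J. \tag{2.2}
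$$

*If $(\mu,\rho,V,\mathcal L)$ is $\star$-admissible, then $\Pr[\mathcal E_M]\to1$ as $M\to\infty$. In particular, for every $0<\xi<1$ there are $J\ge1$ and an integer $M$ with*

$$
\frac{6QJ}{\sigma^2}\log\frac{4N}{\xi}\le M\le\frac{7QJ}{\sigma^2}\log\frac{4N}{\xi} \tag{2.3}
$$

*such that $\Pr[\mathcal E_M]\ge1-\xi$. Any sufficiently large $J$, and any integer $M$ satisfying (2.3), may be taken.*

The assertion containing (2.3) is [BNT, Theorem 4]. The next result complements (2.2) when $\xi$ is small.

**Proposition 2 (Quantitative sample complexity).** *Let $\star\in\{\mathrm{rel},\mathrm{abs}\}$, $\sigma>0$, $Q<\infty$ and $0<\xi<1$. Put $B=Q\sigma^{-2}\log(4N/\xi)$. Then $\Pr[\mathcal E_M]\ge1-\xi$ in each of the following cases.*

1. *For some $J\ge6\sigma^2$, we have $M\ge6BJ$ and $Mr_J\le\xi/2$.*
2. *For some $r>2$, we have $C_r:=\int Y^r\,d\rho<\infty$ and*

$$
M\ge\max\Bigl\{36\,Q\log\frac{4N}\xi,\ \Bigl(\frac{2C_r}{\xi}\Bigr)^{2/(r-2)}(6B)^{r/(r-2)}\Bigr\}.
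$$

Case 1 includes every pair $(J,M)$ selected in the proof of [BNT, Theorem 4], and case 2 gives the rate of [BNT, Lemma 5]. Appendix A verifies both claims.

For stability, fix a measurable function $\mathsf W:D\to(0,\infty)$. The weighted condition number is

$$
\kappa_{\mathsf W}(\mathcal Q_M)=\sup_{|u|\le1/\mathsf W}|\mathcal Q_M(u)|\le\sum_{m=1}^M\frac{|w_m|}{\mathsf W(x_m)} .
$$

Put $\mathsf K=|\omega|/\mathsf W$ and $\|\mathsf K\|_{\psi_1}=\inf\{s>0:\int e^{\mathsf K/s}\,d\rho\le2\}$. Finiteness of this norm is the *reference-weight concentration* condition of [BNT].

**Theorem 3 (Stable least squares rule).** *Assume relative admissibility and $\|\mathsf K\|_{\psi_1}<\infty$. Let $\sigma>0$ and $0<\xi<1$. For every sufficiently large $M$, with probability at least $1-\xi$, the rule is well-defined, is exact on $V$, and satisfies*

$$
\kappa_{\mathsf W}(\mathcal Q_M)\le(1+\sigma)\left[\Bigl\|\frac L{\mathsf W}\Bigr\|_{L^1_\mu}+\|\mathsf K\|_{\psi_1}\frac{\log(6/\xi)}{\sqrt M}\right].
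$$

The windows in [BNT, Theorem 6] contain arbitrarily large integers as $J$ grows. That theorem therefore follows, with its universal constant equal to 1.

### 2.5. Main results: Positive quadrature

The pair $(V,\mathcal L)$ is *nonnegative* if $V$ is closed under complex conjugation and $L\ge0$ almost everywhere. The definition in [BNT] also asks that $\mathcal L$ be real on real functions, which follows from $L\ge0$.

**Theorem 4 (Positive rules and constructive Tchakaloff).** *Assume relative admissibility, and let $(V,\mathcal L)$ be nonnegative. Take $\star=\mathrm{rel}$ and $0<\sigma<1$. Almost surely on $\mathcal E_M$, an event whose probability tends to one, the following hold.*

1. *All weights are real and nonnegative, and $w_m>0$ whenever $L(x_m)>0$.*
2. *The rule can be pruned to one that has at most $N$ nodes, has positive weights, and is exact on $V$.*

This gives [BNT, Theorem 11] and the relative case of [BNT, Theorem 10], which is the case treated by the proof there. For [BNT, Theorem 12], apply Theorem 4 to $\widetilde V=V+\overline V$ and an extension of $\mathcal L$ to $\widetilde V$. That theorem assumes relative admissibility and nonnegativity for this extension, and the resulting rule has at most $\dim\widetilde V\le2N$ nodes.

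### 2.6. Comparison to earlier results

We keep two ideas from earlier proofs. The Cauchy–Schwarz bound on the weights appears in [MN] and [BNT], and the exclusion of nodes with large $Y$ is from [BNT]. We dispense with the matrix Chernoff inequality [Tr], whose proof there rests on Lieb's concavity theorem. We also dispense with the inverse-Gramian concentration lemma and the sample-size window lemma of [BNT]. Their upper restriction on $M$ arises from holding $J$ fixed, and it could also be removed from their argument by letting $J$ vary.

The underlying mechanism is familiar in statistics. Owen [Ow] controls empirical likelihood weights by playing an $O(M^{-1/2})$ multiplier against an $o(M^{1/2})$ sample maximum. Portier and Segers [PS] use second-moment control of an empirical Gramian to study control variates. Our contribution is to show that this mechanism proves the theorem of [BNT] in full, with the bound (2.2).

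Two related results concern different rules. Glaubitz [Gl] proves eventual positivity of least squares cubature on deterministic equidistributed points. Neumayer, Schäfer and Ullrich [NSU] obtain positive exact rules for integration on real subspaces of $L^1_\mu$ from $O(N\log N)$ random nodes. They sample from the Lewis density and find the weights by linear feasibility, so their theorem does not address the least squares weights.

## 3. Least squares approximations

Let $\mathbf c\in\mathbb C^N$ be the coefficient vector of $L$. Then $\|\mathbf c\|_2=\|L\|$ and $\mathcal L(\sum_ny_n\varphi_n)=\mathbf c^*\mathbf y$. Define

$$
\mathbf a_m=\frac{\bigl(\overline{\varphi_1(x_m)},\dots,\overline{\varphi_N(x_m)}\bigr)^{\mathsf T}}{\tau(x_m)},\qquad
\mathbf G=\frac1M\sum_{m=1}^M\mathbf a_m\mathbf a_m^* .
$$

The vectors $\mathbf a_m$ are independent and identically distributed. By orthonormality, coverage and the definition of $Q$,

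$$
\mathbb E[\mathbf a_m\mathbf a_m^*]=\mathbf I,\qquad \|\mathbf a_m\|_2^2=\frac{k(x_m)}{\tau^2(x_m)}\le Q\quad\text{almost surely}. \tag{3.1}
$$

The normal equations for the coefficient vector $\mathbf y$ of $u_M$ are

$$
\mathbf G\mathbf y=\frac1M\sum_m\mathbf a_m\frac{u(x_m)}{\tau(x_m)}.
$$

Suppose that $\mathbf G$ is invertible. Then the minimizer is unique, and it equals $u$ when $u\in V$. The rule is thus well-defined and exact on $V$. From $\mathcal Q_M(u)=\mathbf c^*\mathbf y$ and the definition of $\omega$, we read off

$$
Mw_m=\frac{\mathbf c^*\mathbf G^{-1}\mathbf a_m}{\tau(x_m)},\qquad \omega(x_m)=\frac{\mathbf c^*\mathbf a_m}{\tau(x_m)}. \tag{3.2}
$$

Subtract, and use $\mathbf G^{-1}-\mathbf I=(\mathbf I-\mathbf G)\mathbf G^{-1}$. Cauchy–Schwarz and (2.1) give, whenever $Y(x_m)<\infty$,

$$
|Mw_m-\omega(x_m)|\le\|\mathbf G^{-1}\|_2\,\frac{\|(\mathbf G-\mathbf I)\mathbf c\|_2}{\|\mathbf c\|_2}\;Y(x_m)\,\Xi(x_m). \tag{3.3}
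$$

## 4. Concentration results

### 4.1. Finite-sample weight approximation

*Proof of Theorem 1.* The matrices $\mathbf a_m\mathbf a_m^*-\mathbf I$ are independent and centered, so cross terms vanish in expectation. By (3.1),

$$
\mathbb E\bigl[(\mathbf G-\mathbf I)^2\bigr]=\frac1M\Bigl(\mathbb E\bigl[\|\mathbf a_1\|_2^2\,\mathbf a_1\mathbf a_1^*\bigr]-\mathbf I\Bigr)\preceq\frac QM\,\mathbf I. \tag{4.1}
$$

Taking the trace gives $\mathbb E\|\mathbf G-\mathbf I\|_2^2\le NQ/M$. Evaluating the quadratic form at $\mathbf c$ gives $\mathbb E\|(\mathbf G-\mathbf I)\mathbf c\|_2^2\le Q\|\mathbf c\|_2^2/M$. By Markov's inequality and a union bound, the conditions

$$
\|\mathbf G-\mathbf I\|_2\le\frac12,\qquad
\frac{\|(\mathbf G-\mathbf I)\mathbf c\|_2}{\|\mathbf c\|_2}\le\frac{\sigma}{2\sqrt J},\qquad
\max_mY(x_m)<\sqrt J
$$

fail with probabilities at most $4NQ/M$, $4QJ/(\sigma^2M)$ and $Mr_J$, respectively. When all three hold, $\mathbf G$ is invertible with $\|\mathbf G^{-1}\|_2\le2$, and (3.3) shows that $\mathcal E_M$ occurs. This proves (2.2).

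Now assume admissibility. Fix $\varepsilon>0$ and take $J=\varepsilon M$ in (2.2). Then $Mr_J=Jr_J/\varepsilon\to0$ as $M\to\infty$, so

$$
\limsup_{M\to\infty}\Pr[\mathcal E_M^c]\le\frac{4Q\varepsilon}{\sigma^2}.
$$

Since $\varepsilon$ is arbitrary, $\Pr[\mathcal E_M]\to1$. Finally, the left endpoint and the length of the interval (2.3) both tend to infinity with $J$. For all large $J$ it therefore contains an integer, and every integer $M$ in it satisfies $\Pr[\mathcal E_M]\ge1-\xi$. ∎

**Remark.** The bound (2.2) contains no factor $\log N$. For example, let $\mu$ be a probability measure, let $\mathcal L$ be integration, and suppose that $1\in V$ and $k\le K$. Then $L=1$, $K\ge N$, and $Y^2=k\le K$ in the relative case. Sampling with $\tau^2=k/N$ gives $Q=N$. With $\sigma=1/2$ and $J\downarrow K$, we obtain $\Pr[\mathcal E_M^c]\le20NK/M$. For fixed $\xi$, a sample size of order $NK$ thus suffices, whereas [BNT] uses order $NK\log N$.

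### 4.2. Condition numbers

*Proof of Theorem 3.* By coverage, $\int\mathsf K\,d\rho=\|L/\mathsf W\|_{L^1_\mu}>0$. Hence $\psi:=\|\mathsf K\|_{\psi_1}$ is positive. Put $Z_m=\mathsf K(x_m)/\psi$, so that $\mathbb Ee^{Z_m}\le2$ by monotone convergence.

For $z\ge0$ and $0<t\le1$, comparison of power series gives $e^{tz}\le1+tz+t^2(e^z-1)$. Therefore

$$
\mathbb Ee^{tZ_m}\le1+t\,\mathbb EZ_m+t^2\le\exp(t\,\mathbb EZ_m+t^2).
$$

Taking $t=M^{-1/2}$ and using independence,

$$
\mathbb E\exp\Bigl(M^{-1/2}\sum_m(Z_m-\mathbb EZ_m)\Bigr)\le e .
$$

By Markov's inequality, outside an event of probability at most $e\xi/6<\xi/2$,

$$
\frac1M\sum_m\mathsf K(x_m)\le\Bigl\|\frac L{\mathsf W}\Bigr\|_{L^1_\mu}+\psi\,\frac{\log(6/\xi)}{\sqrt M}.
$$

By Theorem 1 with $\star=\mathrm{rel}$, we have $\Pr[\mathcal E_M]\ge1-\xi/2$ for all large $M$. On $\mathcal E_M$ we have $M|w_m|\le(1+\sigma)|\omega(x_m)|$, so $\kappa_{\mathsf W}(\mathcal Q_M)\le\frac{1+\sigma}M\sum_m\mathsf K(x_m)$. Intersecting the two events completes the proof. ∎

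## 5. Positive rules and pruning

*Proof of Theorem 4.* Since $V$ is closed under conjugation, it has a real orthonormal basis. Passing to this basis changes the pointwise realization of $V$ only on a null set, which the nodes almost surely avoid. In this basis $\mathbf c$, $\mathbf a_m$ and $\mathbf G$ are real, so the weights (3.2) are real. On $\mathcal E_M$,

$$
Mw_m\ge(1-\sigma)\,\frac{L(x_m)}{\tau^2(x_m)}\ge0,
$$

which proves the first assertion.

The second is the classical Carathéodory reduction; see, for example, [Da]. Discard the nodes of weight zero. If more than $N$ nodes remain, their vectors $(\varphi_n(x_m))_{n}\in\mathbb R^N$ are linearly dependent. So there are real numbers $h_m$, at least one of them positive, with $\sum_mh_m\varphi_n(x_m)=0$ for every $n$. Replace $w_m$ by $w_m-th_m$, where $t=\min\{w_m/h_m:h_m>0\}$. This preserves exactness and nonnegativity, and it makes at least one weight zero. Repeat until at most $N$ nodes remain. ∎

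## 6. Conclusion

Under either admissibility condition, simultaneous concentration of the least squares weights follows from the variance identity (4.1) and a union bound over the nodes. In the relative case, stability for sub-exponential reference weights and positivity for nonnegative pairs then follow by short scalar arguments. An exponential estimate for the Gramian is needed here only to improve how the explicit sample size depends on the failure probability.

## Appendix A. Quantitative sample complexity

Theorems 1, 3 and 4 do not use this appendix.

### A.1. An exponential estimate for the Gramian

The following estimate is known [AW, Tr, CM]. We follow the trace method of Ahlswede and Winter. Only the rank-one case of the Golden–Thompson inequality is required, and we prove it directly.

**Lemma 5.** *If $Q<\infty$ and $0<\delta<1$, then*

$$
\Pr[\|\mathbf G-\mathbf I\|_2>\delta]\le2N\exp\Bigl(-\frac{M\delta^2}{3Q}\Bigr).
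$$

*Proof.* Let $\mathbf H$ be Hermitian and $\mathbf u$ a unit vector. Put $\mathbf H_t=\mathbf H+t\mathbf u\mathbf u^*$ and $f(t)=\operatorname{tr}e^{\mathbf H_t}$. Then $f'(t)=\mathbf u^*e^{\mathbf H_t}\mathbf u$. The spectral theorem and Jensen's inequality give $\mathbf u^*e^{s\mathbf H_t}\mathbf u\le f'(t)^s$ for $0\le s\le1$. By Duhamel's formula,

$$
f''(t)=\int_0^1\bigl(\mathbf u^*e^{s\mathbf H_t}\mathbf u\bigr)\bigl(\mathbf u^*e^{(1-s)\mathbf H_t}\mathbf u\bigr)\,ds\le f'(t).
$$

Thus $e^{-t}f'(t)$ is nonincreasing. Integrating gives $f(t)\le f(0)+(e^t-1)f'(0)$ for $t$ of either sign.

Let $0<\|\mathbf a\|_2^2\le Q$ and $\theta\in\mathbb R$. Take $\mathbf u=\mathbf a/\|\mathbf a\|_2$ and $t=\theta\|\mathbf a\|_2^2/Q$. Convexity gives $e^t-1\le(e^\theta-1)\|\mathbf a\|_2^2/Q$, so

$$
\operatorname{tr}\exp\Bigl(\mathbf H+\frac\theta Q\mathbf a\mathbf a^*\Bigr)\le\operatorname{tr}e^{\mathbf H}+\frac{e^\theta-1}Q\,\mathbf a^*e^{\mathbf H}\mathbf a .
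$$

This also holds for $\mathbf a=0$. By (3.1), $\mathbb E[\mathbf a_m^*e^{\mathbf H}\mathbf a_m]=\operatorname{tr}e^{\mathbf H}$ for fixed $\mathbf H$, and $Q\ge N\ge1$. Integrating out the nodes one at a time gives

$$
\mathbb E\operatorname{tr}e^{\theta M\mathbf G/Q}\le N\Bigl(1+\frac{e^\theta-1}{Q}\Bigr)^M\le Ne^{M(e^\theta-1)/Q}.
$$

For $|\theta|\le1$ we have $e^\theta-1-\theta\le\frac34\theta^2$, and hence

$$
\mathbb E\operatorname{tr}e^{\theta M(\mathbf G-\mathbf I)/Q}\le Ne^{3M\theta^2/(4Q)} .
$$

For $\theta=\pm2\delta/3$, the right side equals $Ne^{M\delta^2/(3Q)}$. If $\|\mathbf G-\mathbf I\|_2>\delta$, then for one of these two values the trace on the left exceeds $e^{2M\delta^2/(3Q)}$. Markov's inequality, applied to each value, finishes the proof. ∎

### A.2. Proof of Proposition 2

In case 1, put $\delta=\sigma/\sqrt{2J}$, so that $\delta\le1/\sqrt{12}<1-1/\sqrt2$. By Lemma 5 and $M\ge6BJ$, the event $\|\mathbf G-\mathbf I\|_2>\delta$ has probability at most $\xi/2$. The event $\max_mY(x_m)\ge\sqrt J$ has probability at most $Mr_J\le\xi/2$. Outside these two events, $\|\mathbf G^{-1}\|_2\le\sqrt2$. The right side of (3.3) is then at most $\sqrt2\,\delta\sqrt J\,\Xi(x_m)=\sigma\,\Xi(x_m)$.

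In case 2, take $J=M/(6B)$. The first lower bound on $M$ gives $J\ge6\sigma^2$. The second, with Markov's inequality $r_J\le C_rJ^{-r/2}$, gives

$$
Mr_J\le C_r(6B)^{r/2}M^{1-r/2}\le\xi/2 .
$$

So case 1 applies. ∎

It remains to compare with [BNT]. The proof in [BNT, Section 4.4] selects $J$ and $M$ satisfying

$$
J\ge\frac{\sigma^2}{(1-2^{-1/2})^2},\qquad 14BJr_J<\log\frac2{2-\xi},\qquad 6BJ\le M\le7BJ .
$$

The first condition implies $J\ge6\sigma^2$. Since $\log\frac2{2-\xi}\le\xi$, the other two imply $Mr_J\le\xi/2$. These pairs therefore fall under case 1.

In the relative case, $Y\ge1$ and hence $C_r\ge1$. For $\sigma\le1$, the maximum in case 2 is then at most six times its second entry. This is the rate stated in [BNT, Lemma 5].
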